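# A pair-counting proof for low-diameter graph clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the problems of partitioning an $n$-vertex graph into, or covering it with, as few $s$-clubs as possible. Zhang et al. (2024) showed that a greedy algorithm gives an $\tilde O(n^{1/2})$-approximation for both problems when $s$ is even. Their proof combines the greedy set cover theorem with a theorem on domination in graphs of diameter two. We replace both by a single count of pairs of vertices. The new proof is self-contained, analyzes the same algorithm, and lowers the factor from $4\sqrt n\,\ln^{3/2}n$ to $1+\sqrt n\,\ln n$. For each fixed even $s$, this is the algorithm's true worst-case factor up to a constant. We also give short proofs of their guarantee for a MIP-based heuristic and, using Zuckerman's theorem as they do, of their two hardness results.

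**Key words:** $s$-club, greedy algorithm, double counting, approximation factor, hardness of approximation

## 1. Introduction

A natural requirement in network clustering is that the members of a cluster can reach one another in a few hops without leaving it. In a graph $G=(V,E)$, a set $S\subseteq V$ is an *$s$-club* if $G[S]$ has diameter at most $s$ (Mokken 1979). Let $\mathrm{cl}_s(G)$ be the fewest $s$-clubs that partition $V$, and let $\overline{\mathrm{cl}}_s(G)$ be the fewest that cover $V$. Clearly $\overline{\mathrm{cl}}_s(G)\le \mathrm{cl}_s(G)$.

The main theorem of Zhang et al. (2024, Theorem 1) states that, for even $s$, greedily choosing balls of radius $s/2$ approximates both numbers within $\tilde O(n^{1/2})$, where $n=|V|$. It extends the result of Dondi et al. (2019) for covering with 2-clubs.

We prove this theorem from one observation: *when $s$ is even, any two vertices of an $s$-club lie in a common ball of radius $s/2$.* There are only $n$ such balls. If none has more than $g$ uncovered vertices, then an $s$-club has at most $ng^2$ ordered pairs of uncovered vertices, and hence at most $g\sqrt n$ uncovered vertices. This forces every greedy step to make good progress.

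**Outline.** Section 2 reviews the earlier proof and the ideas we borrow. Section 3.1 contains the whole proof of the main theorem and depends on no outside result. The rest of Section 3 is supplementary: it shows that the analysis is tight and reproves the other approximation bounds of Zhang et al. Section 4 concludes.

## 2. Background and Literature Review

Graphs are finite, simple, and undirected, and distances count edges. For even $s\ge2$, the *ball* centered at $v$ is
$$B(v):=\{u\in V\mid \mathrm{dist}_G(u,v)\le s/2\}.$$
This is the closed neighborhood of $v$ in the power graph $H:=G^{s/2}$. So $D\subseteq V$ dominates $H$ exactly when the balls centered in $D$ cover $V$.

### 2.1. Approximation algorithms and hardness

The only earlier proof of the main theorem that we know is that of Dondi et al. (2019), as generalized by Zhang et al. (2024). It has three ingredients.

1. A greedy dominating set of $H$ is within a factor $1+\ln n$ of a minimum one (Johnson 1974).
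2. An $s$-club of $G$ is a 2-club of $H$.
3. An $n$-vertex graph of diameter two has a dominating set of size at most $1+\sqrt{n\ln n}$ (Desormeaux et al. 2014).

One dominates each optimal club by the second and third ingredients, takes the union, and compares it with the greedy solution by the first. The resulting factor is $4\sqrt n\,\ln^{3/2}n$ for $n\ge3$. Our proof uses none of these statements and never introduces a minimum dominating set.

Zhang et al. also prove that the factors $n^{1/2-\varepsilon}$ (for fixed even $s$) and $n^{1-\varepsilon}$ (for fixed odd $s$) are NP-hard to achieve. They apply the constructions of Deogun et al. (1997) to a hardness theorem of Zuckerman (2006).

### 2.2. Related counting arguments

The count we use has well-known relatives. Naor and Wool (1998) show that, under any probability distribution on pairwise intersecting subsets of an $n$-element set, some element is hit with probability at least $1/\sqrt n$. Inequality (1) below is an instance of this bound, which we prove directly. Asahiro et al. (2018) use a largest ball to approximate a *maximum* $s$-club within $O(\sqrt n)$ for even $s$. Tracking the geometric decay of the uncovered set is the standard way to analyze greedy covering; see Johnson (1974) and Lovász (1975).

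Our contribution is to apply the count to the uncovered part of each optimal club at each greedy step. This makes the intermediate domination problem unnecessary.

## 3. Approximation Algorithms and Hardness

### 3.1. Approximation algorithm for even $s$

Algorithm 1 is the algorithm of Zhang et al. (2024), restated in terms of balls. Ties are broken arbitrarily.

**Algorithm 1** (input: a graph $G$ and an even integer $s\ge 2$)

1. Set $U\leftarrow V$ and $D\leftarrow\emptyset$.
2. While $U\neq\emptyset$, choose $v\in V$ maximizing $|B(v)\cap U|$, add $v$ to $D$, and delete $B(v)$ from $U$.
3. Join a new root to every vertex of $D$ and grow a breadth-first search tree from it. Delete the root and return the vertex sets of the remaining subtrees.

Each iteration covers a new vertex, so the algorithm takes polynomial time. Every vertex ends within distance $s/2$ of $D$. Step 3 therefore produces $|D|$ trees in $G$, each of depth at most $s/2$, and their vertex sets partition $V$ into $s$-clubs.

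**THEOREM 1.** *Let $s\ge2$ be even, let $G$ have $n\ge 1$ vertices, and put $k:=\overline{\mathrm{cl}}_s(G)$. Algorithm 1 partitions $V$ into at most $1+k\sqrt n\,\ln n$ $s$-clubs. In particular, it is a $(1+\sqrt n\,\ln n)$-approximation for both minimum $s$-club partitioning and minimum $s$-club covering.*

*Proof of Theorem 1.* Consider an iteration that starts with uncovered set $U$ and covers $g=\max_v|B(v)\cap U|$ new vertices. Let $S$ be an $s$-club. Since $s$ is even, any $x,y\in S$ (possibly equal) lie in a common ball, centered at a middle vertex of a shortest $x,y$-path. Each of the $n$ balls contains at most $g^2$ ordered pairs of vertices of $U$. Hence
$$|S\cap U|^2\le ng^2. \tag{1}$$
As $k$ clubs cover $U$, we get $|U|\le kg\sqrt n$. So every iteration removes at least a $1/(k\sqrt n)$ fraction of $U$. After $|D|-1$ iterations $U$ is still nonempty, and thus
$$1\le n\Big(1-\frac1{k\sqrt n}\Big)^{|D|-1}\le n\,e^{-(|D|-1)/(k\sqrt n)}.$$
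Taking logarithms gives $|D|\le 1+k\sqrt n\,\ln n$. The factor for both problems follows from $1\le k\le\mathrm{cl}_s(G)$. □

For every $n\ge3$, we have $1+\sqrt n\,\ln n\le 2\sqrt n\,\ln n<4\sqrt n\,\ln^{3/2}n$. So Theorem 1 implies the original theorem, including the explicit factor in its proof.

### 3.2. Tightness of the analysis for even $s$

The shorter argument loses only a constant factor. As in the classical bad examples for greedy covering (Johnson 1974; see Chappell et al. 2017 for domination), we lure the algorithm with disjoint sets that are slightly more attractive than the alternatives.

**PROPOSITION 1.** *Fix an even $s\ge2$. For infinitely many $n$, there is an $n$-vertex graph $G$ with $\mathrm{cl}_s(G)=1$ on which Algorithm 1 returns $\Omega(\sqrt n\,\log n)$ clusters, however ties are broken.*

*Proof of Proposition 1.* Let $q$ be an odd prime. For $a=1,\dots,(q-1)/2$, consider the disjoint parabolas $P_a=\{(x,x^2+a)\mid x\in\mathbb F_q\}$ in the plane $\mathbb F_q^2$. A line meets each of them in at most two points. In $P_a$, choose $\lfloor q/(2a+1)\rfloor$ disjoint *blocks* of $2a+1$ points. Let $X$ be the union of all blocks.

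To build $G$, take a clique $K$ whose vertices are the blocks and the $q^2+q$ lines. Join each point of $X$ to the block and the lines containing it. At each point, attach a pendant path of length $s/2-1$, and call its far end a *tip* (for $s=2$, the tip is the point itself). Then $n=\Theta(q^2)$. Any two points share a line, so $G[K\cup X]$ has diameter at most 2 and $G$ has diameter at most $s$.

For $c\in K$, the ball $B(c)$ consists of all non-tips together with the tips of the points in $c$. A ball centered outside $K$ contains at most one tip.

Suppose that the algorithm has so far chosen only blocks, but not all of them. Let $a$ be the largest index for which $P_a$ has an unchosen block. That block's ball contains $2a+1$ uncovered tips and all non-tips. The ball of a line, a chosen block, or a vertex outside $K$ contains at most $2a$ uncovered tips. So the next choice is again an unchosen block. By induction every block is chosen, and
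$$|D|=\sum_{a=1}^{(q-1)/2}\Big\lfloor\frac q{2a+1}\Big\rfloor\ge\sum_{a=1}^{(q-1)/2}\frac q{6a}=\Omega(q\log q).\qquad\square$$

### 3.3. The MIP-based heuristic for even $s$

Zhang et al. (2024, Remark 1) note that the factor becomes $2\sqrt{n\ln n}$ if $D$ is a minimum dominating set of $H$, which they find by solving a mixed-integer program (MIP). We recover this factor and show that it can be attained in polynomial time.

The proof combines two standard devices. One is to select a whole small neighborhood (see Bonamy et al. 2025, Section 1.1.1). The other is greedy domination under a minimum degree condition (Alon and Spencer 1992). As we recall it, the same split by degree underlies the bound of Desormeaux et al. (2014).

**PROPOSITION 2.** *Let $s\ge2$ be even, $n\ge2$, and $k:=\overline{\mathrm{cl}}_s(G)$. A dominating set of $G^{s/2}$ of size at most $1+k\sqrt{n\ln n}\le 2k\sqrt{n\ln n}$ can be found in polynomial time.*

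*Proof of Proposition 2.* Put $d:=\sqrt{n\ln n}\geq 1$, and start from $D=\emptyset$. While some uncovered vertex $u$ has $|B(u)|\le d$, add all of $B(u)$ to $D$. Any vertex that shares an $s$-club with $u$ also shares a ball with it, and the center of that ball lies in $B(u)$. So each round finishes covering a new club of a fixed minimum covering. If there are $k$ rounds, then everything is covered and $|D|\le kd$.

Otherwise $|D|\le(k-1)d$, and every uncovered vertex lies in more than $d$ balls. Continue greedily. By averaging over the $n$ balls, each step removes at least a $d/n$ fraction of the uncovered vertices. As in Theorem 1, at most $1+(n/d)\ln n=1+d$ steps are needed. □

Step 3 of Algorithm 1 turns this set, or any smaller dominating set of $H$, into an $s$-club partition of the same size.

### 3.4. Approximation hardness for even and odd $s$

For completeness, we prove Theorems 2 and 3 of Zhang et al. (2024) together. The constructions are those of Deogun et al. (1997), and the source of hardness is unchanged. Zuckerman (2006) proves that, for every $\delta>0$, it is NP-hard to approximate the chromatic number of an $N$-vertex graph within $N^{1-\delta}$. By complementation, the same holds for minimum clique partitioning.

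**THEOREM 2.** *Fix an integer $s\ge2$ and $\varepsilon>0$. It is NP-hard to approximate minimum $s$-club partitioning, or covering, within $n^{1/2-\varepsilon}$ if $s$ is even and within $n^{1-\varepsilon}$ if $s$ is odd.*

*Proof of Theorem 2.* We may assume $\varepsilon<1/2$. Write $s=2r+b$ with $b\in\{1,2\}$, and let $F$ be a graph on $N$ vertices. If $b=1$, put $C:=F$. If $b=2$, let $C$ have vertex set $V(F)\cup E(F)$, where $V(F)$ is independent, $E(F)$ is a clique, and each $e\in E(F)$ is joined to its two ends. In both cases, distinct $u,v\in V(F)$ satisfy $\mathrm{dist}_C(u,v)\le b$ exactly when $uv\in E(F)$.

Obtain $G$ from $C$ by attaching at each $v\in V(F)$ a pendant path of length $r$, with far end $t_v$. Then $n\le sN^b$.

For $u\ne v$, we have $\mathrm{dist}_G(t_u,t_v)=2r+\mathrm{dist}_C(u,v)$. So for any $s$-club $S$, the set $\{v\mid t_v\in S\}$ is a clique of $F$. An $s$-club covering of $G$ thus yields, in polynomial time, a clique partition of $F$ that is no larger.

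Conversely, a clique partition of $F$ extends to a $b$-club partition of $C$ of the same size. This is trivial for $b=1$. For $b=2$, place each $e\in E(F)$ in the part of one of its ends. Two vertices $u,v$ of a clique $Q$ then have the common neighbor $uv$ in their part. An edge $e$ placed with its end $u\in Q$ is adjacent to $u$ and to all other edges, and it reaches any other $v\in Q$ through $uv$. Adding the pendant paths raises each diameter by at most $2r$, which gives an $s$-club partition of $G$.

Hence $\overline{\mathrm{cl}}_s(G)=\mathrm{cl}_s(G)=\mathrm{cl}_1(F)$. An $n^{1/b-\varepsilon}$-approximation for either problem would therefore approximate $\mathrm{cl}_1(F)$ within
$$n^{1/b-\varepsilon}\le sN^{1-\varepsilon}\le N^{1-\varepsilon/2}$$
whenever $N\ge s^{2/\varepsilon}$. Smaller instances can be solved by enumeration, so Zuckerman's theorem applies with $\delta=\varepsilon/2$. □

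**REMARK 1.** The preprint of Zhang et al. extracts the set $S\cap V(F)$ from an $s$-club $S$. For $s\ge3$, this set need not be a clique. Using the path ends $t_v$ avoids the difficulty.

## 4. Conclusion and Future Work

For even $s$, the $\tilde O(n^{1/2})$ guarantee for $s$-club partitioning and covering follows from the single inequality $|S\cap U|^2\le ng^2$. For each fixed even $s$, the resulting factor $O(\sqrt n\,\log n)$ is tight for the greedy algorithm, while a preprocessing step achieves $O(\sqrt{n\log n})$. Can a polynomial-time algorithm remove the logarithm altogether?
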